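# On the Training Time of Transformers for In-Context Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, an attention layer trained on Gaussian mixture tasks is known to converge to linear discriminant analysis (LDA). We determine how long this takes in high dimension and what the model computes in the meantime. Let $s$ be the signal-to-noise ratio of the pretraining tasks, $c$ the number of classes, and $R=(\log c)/s$. For $1\ll s\ll d$ we find the limiting trajectory of gradient descent and of online SGD. There is a threshold at $R=1/2$, the capacity of the Gaussian channel. Above it, LDA is learned in a time independent of $d$ and $s$. Below it, training stalls at squared relative error exactly $1-2R$, and learning LDA takes time $e^{sE^*(R)}$ to first order in the exponent, where $E^*$ is the reliability function of that channel. With few classes, the stalled model uses the covariance of the class means where LDA uses the inverse noise covariance. Under the task distribution of the original convergence theorem, the stall lasts for time $e^{\Omega(d)}$.

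## 1 Introduction

Transformers can solve a new learning problem from examples placed in their prompt (Garg et al., 2022). A central aim of the theory of in-context learning is to identify the algorithm that training puts into the weights. For regression with one linear attention layer, it is a preconditioned gradient step (Zhang et al., 2024).

For classification there are two different answers. Shen et al. (2025) prove that gradient descent on Gaussian mixtures with noise covariance $\Lambda$ converges at a linear rate. For long prompts its limit is the LDA matrix $\Lambda^{-1}$. The dimension is fixed, and the rate comes from a compactness argument. Frei and Vardi (2024) study the maximum-margin solution on finitely many separable tasks, and analyze it by comparison with a multiple of the identity. Neither result says when a model in training passes from one behavior to the other, or how this depends on the number of classes. Appendix A discusses further work.

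This paper answers both questions. Its contributions are as follows.

- Under the exact assumptions of Shen et al., gradient descent stays aligned with the identity for time $e^{\Omega(d)}$ (Theorem 3.2). The constant in their linear rate is therefore exponentially small for anisotropic noise.
- For Gaussian class means, we give a non-asymptotic formula for the cross-entropy gradient, valid for every number of classes (Theorem 4.2). It shows that the model learns $\Lambda$ at a speed set by its own uncertainty.
- Our main result is the trajectory of training over exponentially long times (Theorem 4.3). It gives the threshold $\log c=s/2$, the plateau error $1-2R$, and the sharp exponent of the training time. More classes and shorter prompts both reduce this time, although both worsen the error bounds of Shen et al.
- We compute the inference error along the trajectory (Theorem 4.6). A model with exponentially small training loss can be near chance on tasks that LDA solves almost perfectly.

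## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The sigmoid is $\sigma$, the standard normal distribution function is $\Phi$, and $\mathrm{clip}(x,a,b)=\min\{b,\max\{a,x\}\}$.

### 2.1 Single-layer transformer

A prompt consists of examples $(x_i,y_i)\in\mathbb R^d\times[c]$ for $i\le N$, and a query $q$. We use the linear attention layer of Shen et al., whose values read the one-hot labels and whose key–query matrix $W\in\mathbb R^{d\times d}$ reads the inputs. Its output is

$$\pi=\mathrm{softmax}(z),\qquad z_k=p_k^\top Wq,\qquad p_k=\frac cN\sum_{i:\,y_i=k}x_i .$$

Our $W$ is theirs divided by $c$.

### 2.2 In-context learning framework

A task is a list of means $\mu_1,\dots,\mu_c$. An input of class $k$ has law $\mathsf N(\mu_k,\Lambda)$, and the label $y$ of the query is uniform. The training loss is the convex function $L(W)=\mathbb E[-\log\pi_y]$, averaged over tasks and prompts. The inference error is $\Delta=\max_k|\pi_k-\mathbb P(y=k\mid q,\mu)|$.

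## 3 A fixed number of classes

We begin with Assumption 4.2 of Shen et al.

**Assumption 3.1.** The labels are i.i.d. uniform. The means are $\mu_1\sim\mathsf N(0,I_d)$ and $\mu_k=\Lambda^{1/2}U_k\Lambda^{-1/2}\mu_1$ for $k\ge2$, with independent Haar orthogonal matrices $U_k$.

**Theorem 3.2.** Fix $c\ge2$, $\chi\ge1$ and $\varepsilon>0$. There are $C$ and $d_0$ with the following property. Let Assumption 3.1 hold with $d\ge d_0$, $N\ge cd$, and the spectrum of $\Lambda$ in $[1/\chi,\chi]$. Let $L$ be $l$-smooth, and run $W^{t+1}=W^t-\eta\nabla L(W^t)$ from $W^0=0$ with $\eta\le1/(4l)$. Then

$$\left\|\frac{W^t}{\|W^t\|_F}-\frac{I_d}{\sqrt d}\right\|_F\le\varepsilon\qquad\text{whenever }1\le\eta t\le e^{d/C}.$$

**Proof sketch for Theorem 3.2.** A multiple of the identity already separates all but an exponentially small fraction of prompts. We compare $W^t$ with a moving multiple of the identity whose loss is slightly smaller. Convexity keeps the two close. Appendix D gives the proof.

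For large $N$, the minimizer of $L$ is close to $\Lambda^{-1}$ (Shen et al., Theorem 4.3). Suppose the angle between $\Lambda^{-1}$ and $I_d$ stays bounded away from zero. Then the strong convexity constant in that theorem must be $e^{-\Omega(d)}$. The next section describes how the model eventually leaves this regime.

## 4 A growing number of classes

### 4.1 Training procedure

We now let the means be i.i.d. $\mathsf N(0,\Sigma)$, and put $n$ examples of each class in the prompt. Any $1\le n\le\infty$ is allowed. The covariances of $p_k$ and $q$ are $S=\Sigma+\Lambda/n$ and $\Gamma=\Sigma+\Lambda$. Define

$$D=S^{-1/2}\Sigma\,\Gamma^{-1/2},\qquad s=\|D\|_F^2,\qquad W^\circ=S^{-1}\Sigma\,\Gamma^{-1}.$$

We call $s$ the signal-to-noise ratio. The matrix $W^\circ$ is LDA with the estimated means shrunk toward the prior. It is a multiple of $\Lambda^{-1}$ for every $n$ when $\Sigma\propto\Lambda$. Under Assumption 4.1 below, long prompts ($n\|\Sigma\|/\|\Lambda\|\to\infty$) give $W^\circ\sim\Lambda^{-1}$ and $s\sim\operatorname{tr}(\Lambda^{-1}\Sigma)$.

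Distances and angles are measured in the inner product

$$\langle W,W'\rangle_*=\operatorname{tr}(W^\top SW'\Gamma)/s,$$

in which $\|W^\circ\|_*=1$. The operator $K(W)=SW\Gamma/(\|S\|\|\Gamma\|)$ is self-adjoint for it. Let $\nu_d$ be the probability measure defined by $\langle W^\circ,f(K)W^\circ\rangle_*=\int f\,d\nu_d$.

**Assumption 4.1.** As $d\to\infty$:

1. $\Sigma$ and $\Lambda$ are positive definite, with condition numbers at most a constant $\chi$.
2. $s\to\infty$, $s/d\to0$, and $(\log c)/s\to R\in[0,\infty)$.
3. $\nu_d$ converges weakly to a measure $\nu$ that is not a point mass.

The measure $\nu$ lives on $[\chi^{-2},1]$. It would be a point mass only if $\Sigma$ were asymptotically proportional to $W^\circ$, in which case the first gradient already has the right direction.

We train from $W^0=0$ by

$$W^{t+1}=W^t-\frac{\eta}{\|S\|\|\Gamma\|}\,\widehat\nabla L(W^t),\qquad \eta\to0,\quad \eta d^4/B\to0. \tag{1}$$

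Here $\widehat\nabla L$ averages the gradient over $B\ge1$ fresh prompts, and $B=\infty$ is gradient descent on $L$. Training time means $\eta t$.

Two scalars govern the gradient:

$$\alpha(W)=\mathbb E[1-\pi_y],\qquad \beta(W)=\mathbb E\Big[1-\sum_k\pi_k^2\Big].$$

The first is the error of a label sampled from $\pi$. The second is the error that the model itself expects to make. Always $0\le\beta\le2\alpha$ and $\alpha\le L$.

**Theorem 4.2.** Let $A=S^{1/2}W\Gamma^{1/2}$ satisfy $\|A\|\le1/6$. For all $d$, $c$, $n$ and positive definite $\Sigma,\Lambda$,

$$\nabla L(W)=-\alpha\,\Sigma+\beta\,SW\Gamma+S^{1/2}\mathcal E\,\Gamma^{1/2},\qquad \|\mathcal E\|\le C\alpha\|A\|\big(\|A\|+\|D\|^2\big),$$

where $C$ is an absolute constant.

In the main terms, the noise covariance appears only in the one weighted by $\beta$.

To describe the trajectory, put $m=\langle W,W^\circ\rangle_*$ and $v=\|W\|_*^2$. For $m,v>0$ define

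$$F(\rho,w)=\rho(wm-R)-\tfrac12\rho(1+\rho)w^2v,\qquad E(m,v)=\max_{\rho,w\in[0,1]}F(\rho,w),$$

$$r(m,v)=\begin{cases}\mathrm{clip}\big(\tfrac12+\tfrac{m-R}{v},\,1,\,2\big),&v\le2R,\\[2pt] \mathrm{clip}\big(\tfrac mv,\sqrt{2R/v},\,2\big),&v>2R.\end{cases}$$

The limiting path is the family of functions $a_\theta$ on $[\chi^{-2},1]$ solving

$$\partial_\theta a_\theta(\kappa)=\kappa\big(1-r(m_\theta,v_\theta)\,a_\theta(\kappa)\big),\qquad a_0=0,\qquad m_\theta=\int a_\theta\,d\nu,\quad v_\theta=\int a_\theta^2\,d\nu. \tag{2}$$

Write $E_\theta=E(m_\theta,v_\theta)$. For $R<1/2$, define $\theta_0$ by $\int e^{-2\theta_0\kappa}d\nu=1-2R$. For $R\ge1/2$, set $\theta_0=\infty$. Finally let

$$E^*(R)=\max_{0\le\rho\le1}\Big[\frac{\rho}{2(1+\rho)}-\rho R\Big]=\begin{cases}\frac14-R,&R\le\frac18,\\[2pt] \big(\sqrt{1/2}-\sqrt R\big)^2,&\frac18\le R\le\frac12,\\[2pt] 0,&R\ge\frac12.\end{cases}$$

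This is the reliability function of the infinite-bandwidth Gaussian channel (Gallager, 1968).

**Theorem 4.3.** Let Assumption 4.1 hold, train by (1), and let $t=t(d)$. All limits are in probability.

1. **Fast phase.** If $\eta t\to\theta<\theta_0$, then $\|W^t-(I-e^{-\theta K})W^\circ\|_*\to0$.

2. **Plateau.** Let $R<1/2$, $\eta t\to\infty$ and $\log(\eta t)=o(s)$. Then $\|W^t-(I-e^{-\theta_0K})W^\circ\|_*\to0$, and so
$$\|W^t-W^\circ\|_*^2\to1-2R.$$
If $R=0$, the angle between $W^t$ and $\Sigma$ tends to zero.

3. **Slow phase.** Let $R<1/2$ and $\log(\eta t)/s\to\tau\in(0,E^*(R))$. There is a unique $\theta$ with $E_\theta=\tau$, and
$$\|W^t-a_\theta(K)W^\circ\|_*\to0,\qquad s^{-1}\log L(W^t)\to-\tau .$$
If $R=0$, then $a_\theta(\kappa)=\frac12(1-e^{-2\theta\kappa})$, where $\int e^{-4\theta\kappa}d\nu=1-4\tau$.

4. **Training time.** For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first $t\ge1/\eta$ with $\sin\angle(W^t,W^\circ)\le\varepsilon$. Each of the following holds with probability tending to one.
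   - If $R\ge1/2$, then $\eta T_\varepsilon\le2+\chi^2\log(1/\varepsilon)$.
   - If $R<1/2$, then $\eta T_\varepsilon\le e^{sE^*(R)}$ for every fixed $\varepsilon$.
   - If $R<1/2$ and $\tau<E^*(R)$, there is $\varepsilon>0$ for which $\eta T_\varepsilon\ge e^{s\tau}$.

**Proof sketch for Theorem 4.3.** We measure progress by the accumulated error $\theta_t=\eta\sum_{j<t}\alpha(W^j)$. On this clock, Theorem 4.2 makes the dynamics linear apart from the scalar $\beta/\alpha\in[0,2]$.

A large-deviation estimate gives $\alpha=e^{-sE(m,v)+o(s)}$. It is too coarse to evaluate $\beta/\alpha$ directly. However, that ratio determines the normal to a convex sublevel set of the loss, and the normals converge when the sets do. This gives $\beta/\alpha\to r(m,v)$, and hence (2).

Finally, the slowest mode of (2) lags strictly behind the others at all finite times, so the path cannot reach the LDA direction early. Appendices E–H contain the proofs.

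**Remark 4.4 (classes and prompt length).** Suppose $s\gg\log d$, and $1/\eta$, $B$, $n$ are polynomial in $d$. Then the number of prompts used has exponent $E^*(R)$, and the number of labeled examples has exponent $R+E^*(R)$. The latter equals $1/4$ for $R\le1/8$ and is larger beyond. Thus classes replace training steps one for one up to $c=e^{s/8}$, with diminishing returns afterwards.

Lowering $s$ reduces both costs, and $s$ increases with $n$. For $\Sigma=\gamma\Lambda$ with $\gamma\to0$, we have $s\sim dn\gamma^2/(1+n\gamma)$, while the target direction is $\Lambda^{-1}$ for every $n$. Shorter prompts can therefore teach the same direction exponentially faster.

**Remark 4.5 (other parametrizations).** The lower bound $1-2R$ does not depend on training $W$ directly. Let $A$ be a smooth function of other parameters, such as the key and query matrices of several heads, and run gradient flow on them. Suppose that along the flow $\|A\|=O(\|D\|)$ and the Jacobian has norm $e^{o(s)}$. Suppose also that the initial loss is at least $e^{-o(s)}$.

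Theorem 4.2 gives $\dot L\ge-e^{o(s)}L^2$, so $L\ge e^{-o(s)}$ at all times $e^{o(s)}$. By Lemma F.2, every limit point of $(m,v)$ then satisfies $m\le R+v/2$. Hence $\|W-W^\circ\|_*^2=1-2m+v\ge1-2R-o(1)$.

### 4.2 In-context inference

We test on binary tasks with the same $\Lambda$ and infinitely many examples. The two means are i.i.d. $\mathsf N(0,\zeta\Sigma/s)$ for a fixed $\zeta>0$, so these tasks are harder than the training tasks.

**Theorem 4.6.** In the setting of Theorem 4.3, assume $n\|\Sigma\|/\|\Lambda\|\to\infty$. Let $t$ be as in part 1, 2 or 3, with corresponding path parameter $\theta>0$, and put $(m,v)=(m_\theta,v_\theta)$. Then

$$\mathbb E[\Delta\mid W^t]\to\mathbb E|\sigma(Z)-\sigma(Z^*)|>0,\qquad \binom{Z}{Z^*}\sim\mathsf N\left(\zeta\binom m1,\;2\zeta\begin{pmatrix}v&m\\m&1\end{pmatrix}\right).$$

The classification error of the model's most likely label tends to $\Phi\big(-m\sqrt{\zeta/(2v)}\big)$. The Bayes error tends to $\Phi\big(-\sqrt{\zeta/2}\big)$.

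For example, take $R=0$ and $\Sigma\propto\Lambda$. Early in training the model uses $W\propto\Lambda$, which amplifies the noisiest directions. Let a fraction $f$ of the eigenvalues of $\Lambda$ equal $1$ and the rest equal $1/\chi$. As $\tau\downarrow0$ and then $\chi\to\infty$, we get $m^2/v\to f$. With $f\ll1/\zeta\ll1$, the transformer is near chance and LDA is nearly perfect, although the training loss is $e^{-\tau s+o(s)}$.

## 5 Conclusion

Whether this transformer learns LDA in feasible time depends on how $\log c$ compares with half the signal-to-noise ratio of its pretraining tasks. Below that threshold it fits the tasks long before it learns the noise covariance, and the delay is a channel coding exponent.

Several questions remain. When $s$ is proportional to $d$, we treat only the initial alignment. For $R<1/2$ we follow training until the direction is learned, but not the final adjustment of scale. Our lower bounds do not cover steps that grow as the loss falls, or matrix preconditioners. Deep and softmax-attention models are also open.

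# Appendix

Appendix A reviews related work, and Appendices B and C collect notation and standard facts. Appendices D and E prove Theorems 3.2 and 4.2. Appendices F–H prove Theorem 4.3, and Appendix I proves Theorem 4.6.

## A Related work

**Training dynamics of transformers.** The closest works are Shen et al. (2025) and Frei and Vardi (2024). Rysmakhanov et al. (2026) derive high-dimensional predictions for the fitted model on binary tasks with a logistic teacher. The preprint arXiv:2612.12209 studies multiclass generalization with isotropic noise. Gabet et al. (2026) and Zhang and Cao (2026) consider softmax attention. Bordelon et al. (2025) study training dynamics for in-context regression.

**Nearly separable problems.** Logarithmic growth of the weights on separable data is classical (Soudry et al., 2018; Ji et al., 2020). Oh and Yun (2023) show that logistic regression on one well-separated Gaussian mixture needs exponentially many samples to find the Bayes direction. Liu et al. (2022) and Lee et al. (2023) find exponentially flat losses in noise-contrastive estimation. It is also known that contrastive estimates of mutual information saturate at $\log c$ (Poole et al., 2019), and that more classes per episode help in practice (Snell et al., 2017). What we add is the trajectory, the plateau value, and the exact training exponent as a function of $c$.

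**Techniques.** The upper bound in Lemma F.2 is Gallager's random-coding argument. The lower bound follows the counting argument for Derrida's random energy model. The moving comparator in Appendix D is related to Moreau (1977) and Ji et al. (2020).

## B Additional notations

In the setting of Section 4, symmetry lets us take $y=1$. Put $g_k=S^{-1/2}p_k$ and $u=\Gamma^{-1/2}q$. These vectors are jointly Gaussian with standard marginals. We have $\mathbb E g_1u^\top=D$ with $\|D\|\le1$, and $g_2,\dots,g_c$ are independent of each other and of $(g_1,u)$. The logits are $z_k=g_k^\top Au$, and

$$sm=\langle A,D\rangle_F,\qquad sv=\|A\|_F^2 .$$

Let $X=\log\sum_{k\ge2}e^{z_k-z_1}$. Then $L=\mathbb E\log(1+e^X)$ and $\alpha=\mathbb E\sigma(X)$.

Define $\|W\|_\sharp=\|A\|/\|D\|$. Under Assumption 4.1, $D$ has condition number at most $\chi^2$. Therefore

$$s\le d\|D\|^2\le\chi^4s,\qquad \|D\|\to0,\qquad \|W\|_*\le\chi^2\|W\|_\sharp .$$

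The operator $K$ is a contraction in both $\|\cdot\|_*$ and $\|\cdot\|_\sharp$.

## C Useful lemmas

The following facts are standard.

**Lemma C.1.** Let $f\ge0$ be convex and $l$-smooth, and let $W^+=W-\eta\nabla f(W)$ with $\eta\le1/l$. Then $\|\nabla f\|^2\le2lf$ and $f(W^+)\le f(W)$. For every $U$,

$$\|W^+-U\|^2\le\|W-U\|^2-2\eta\big(f(W^+)-f(U)\big).$$

**Lemma C.2.** Let $Z$ be a centered Gaussian vector and $Y,Y'$ linear forms in $Z$. Let $\partial_Y$ be the derivative in the direction $\mathbb E[YZ]$. For smooth $f$ whose derivatives grow polynomially,

$$\mathbb E[Yf]=\mathbb E[\partial_Yf],\qquad \mathbb E[YY'f]=\mathbb E[YY']\,\mathbb Ef+\mathbb E[\partial_Y\partial_{Y'}f].$$

**Lemma C.3** (Gärtner–Ellis; Dembo and Zeitouni, Theorem 2.3.6). Let $Y_d\in\mathbb R^2$ satisfy $s^{-1}\log\mathbb Ee^{s\langle\lambda,Y_d\rangle}\to\psi(\lambda)$, with $\psi$ finite and differentiable everywhere. Then $\liminf s^{-1}\log\mathbb P(Y_d\in O)\ge-\inf_O\psi^*$ for every open set $O$, where $\psi^*$ is the Legendre transform.

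## D Training with a fixed number of classes

**Proof of Theorem 3.2.** The constants $C_i$ depend only on $c$ and $\chi$. Fix $\delta=\min\{1/2,\varepsilon^2/12\}$.

*Step 1: three bounds on the loss.* Let $N_k$ count the examples of class $k$. Then $p_k=(cN_k/N)\mu_k+\xi_k$, where $\xi_k$ is conditionally $\mathsf N(0,c^2N_k\Lambda/N^2)$. Use the binomial Chernoff bound and concentration of Gaussian and spherical quadratic forms. With $\delta'$ a small constant multiple of $\delta$, the following hold outside an event of probability $C_1e^{-\delta^2d/C_1}$.

- $|cN_k/N-1|\le\delta'$ for all $k$, because $N\ge cd$.
- $\|\mu_1\|^2\ge(1-\delta')d$, and $\|\mu_k\|^2\ge(1-\delta')\operatorname{tr}\Lambda\,\operatorname{tr}\Lambda^{-1}/d\ge(1-\delta')d$ for $k\ge2$.
- Every other inner product in the expansion of $(p_y-p_k)^\top q$ is at most $\delta'd$ in absolute value. Each has one factor that is conditionally a centered Gaussian or a linear image of a uniform spherical vector.

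Thus $(p_y-p_k)^\top q\ge(1-\delta)d$ for all $k\ne y$. On the exceptional event we use Cauchy–Schwarz, since $\max_k\|p_k\|\|q\|$ has $L^2$ norm $O(d)$. For $b\ge0$ this gives

$$L(bI/d)\le ce^{-(1-\delta)b}+C_2(1+b)e^{-\delta^2d/C_2}. \tag{3}$$

The gradient on one prompt has norm at most $2(1-\pi_y)\max_k\|p_k\|\|q\|$. Also $\max_k\|p_k\|\|q\|=O(d)$ outside an event of probability $e^{-\Omega(d)}$. Hence

$$\|\nabla L(W)\|_F\le C_3d\big(L(W)+e^{-d/C_3}\big). \tag{4}$$

Finally, $\mathbb E[z_1-z_2\mid y=1]=\operatorname{tr}W$. Jensen's inequality gives $L(W)\ge c^{-1}\log(1+e^{-\operatorname{tr}W})$. Whenever $L(W)\le\log c$, it follows that

$$\operatorname{tr}W\ge-\log L(W)-C_4. \tag{5}$$

*Step 2: the range of the loss.* Write $L_t=L(W^t)$, so $L_0=\log c$. By convexity and Lemma C.1,

$$L_t\ge L_{t+1}\ge L_t-\eta\|\nabla L(W^t)\|_F^2\ge L_t/2 .$$

While $L_t\ge e^{-d/C_3}$, inequality (4) gives $1/L_{t+1}-1/L_t\le8C_3^2d^2\eta$. Choose $C\ge\max\{2C_3,4C_2/\delta^2\}$. For large $d$, we obtain $L_t\ge e^{-2d/C}$ whenever $\eta t\le e^{d/C}$.

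Summing Lemma C.1 gives $L_t\le L(U)+\|U\|_F^2/(2\eta t)$. Take $U=(\log d)I/d$. By (3), $L_t\to0$ as $d\to\infty$, uniformly over $\eta t\ge1$.

*Step 3: a moving comparator.* Put $b_t=\log(2c/L_t)/(1-\delta)$ and $U_t=b_tI/d$. The sequence $b_t$ is positive and nondecreasing. By (3) and Step 2, $L(U_t)\le L_t$ for $\eta t\le e^{d/C}$. Lemma C.1 now gives

$$d\|W^{t+1}-U_{t+1}\|_F^2\le d\|W^t-U_{t+1}\|_F^2\le d\|W^t-U_t\|_F^2+2(b_{t+1}-b_t)(b_{t+1}-\operatorname{tr}W^t).$$

By (5) and $L_{t+1}\ge L_t/2$, the last factor is at most $\delta b_{t+1}+C_5$. Summing,

$$d\|W^t-U_t\|_F^2\le b_0^2+2b_t(\delta b_t+C_5).$$

We have $d\|U_t\|_F^2=b_t^2$, and $b_t\to\infty$ uniformly over $\eta t\ge1$. So $\|W^t-U_t\|_F\le\sqrt{3\delta}\,\|U_t\|_F$ for large $d$. Normalizing the two matrices at most doubles this relative error. ∎

## E The gradient

**Proof of Theorem 4.2.** We must show $\nabla_AL=-\alpha D+\beta A+\mathcal E$, where

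$$\nabla_AL=\mathbb E\sum_k(\pi_k-\delta_{k1})g_ku^\top .$$

Put $\omega_k=|\pi_k-\delta_{k1}|$. Then $\sum_k\omega_k=2\omega_1$ and $\mathbb E\omega_1=\alpha$. Let $H_{kl}=\partial\pi_k/\partial z_l$ and $T_{klj}=\partial^2\pi_k/\partial z_l\partial z_j$. These are the second and third central moments of a one-hot vector with mean $\pi$, so they are symmetric. Since $\pi_l(1-\pi_l)\le\omega_l$,

$$|H_{kl}|\le\omega_l,\qquad \sum_{k,j}|T_{klj}|\le8\omega_l .$$

For unit vectors $x,x'$, set $Y_k=x^\top g_k$ and $Y=x'^\top u$. The derivatives of Lemma C.2 are

$$\partial_{Y_k}z_l=\delta_{kl}\,x^\top Au+\delta_{k1}\,g_l^\top AD^\top x,\qquad \partial_Yz_l=g_l^\top Ax'+\delta_{l1}(Dx')^\top Au,$$

$$\partial_{Y_k}\partial_Yz_l=\delta_{kl}\,x^\top Ax'+\delta_{k1}\delta_{l1}(Dx')^\top AD^\top x .$$

*Step 1: weighting by errors does not inflate variances.* Define the finite number

$$M=\alpha^{-1}\sup_{x,x'}\max\Big\{\mathbb E\sum_k\omega_kY_k^2,\ \mathbb E\,\omega_1Y^2\Big\}.$$

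By Lemma C.2 and Cauchy–Schwarz,

$$\mathbb E\,\omega_1Y^2\le\alpha+\mathbb E\,|Y|\Big(\sum_l\omega_l|g_l^\top Ax'|+\omega_1|(Dx')^\top Au|\Big)\le\alpha+3\|A\|M\alpha,$$

$$\mathbb E\sum_k\omega_kY_k^2\le2\alpha+\mathbb E\sum_k\omega_k|Y_k||x^\top Au|+\mathbb E\sum_l\omega_l|Y_1||g_l^\top AD^\top x|\le2\alpha+3\|A\|M\alpha .$$

Thus $M\le2+3\|A\|M$. Since $\|A\|\le1/6$, we get $M\le4$.

*Step 2: integrating by parts twice.* Lemma C.2 gives

$$x^\top(\nabla_AL)x'=-\alpha\,x^\top Dx'+\beta\,x^\top Ax'+\mathbb E[H_{11}]\,(Dx')^\top AD^\top x+\mathbb E\sum_{k,l,j}T_{klj}\,\partial_{Y_k}z_l\,\partial_Yz_j .$$

The third term is at most $\alpha\|A\|\|D\|^2$ in absolute value. For the fourth, the bound on $T$ shows that both $\mathbb E\sum|T_{klj}|(\partial_{Y_k}z_l)^2$ and $\mathbb E\sum|T_{klj}|(\partial_Yz_j)^2$ are at most $48M\alpha\|A\|^2$. Apply Cauchy–Schwarz and take the supremum over $x,x'$. ∎

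## F Asymptotics of the loss

Define

$$\varphi(v)=\inf_{0<w\le1}\Big(\frac Rw+\frac{wv}2\Big)=\begin{cases}R+v/2,&v\le2R,\\ \sqrt{2Rv},&v>2R.\end{cases}$$

Then $E(m,v)>0$ exactly when $m>\varphi(v)$. Put $G(m,v)=(\varphi(v)-m)_+-E(m,v)$.

**Lemma F.1.** Let $m,v>0$ and $r=r(m,v)$.

(a) Suppose $m>\varphi(v)$, and let $(\rho,w)$ maximize $F$. Put $P=m-(1+\rho)wv$ and $J=R-w^2v/2$. Then

$$r=(1+\rho)w,\qquad P\ge J_+,\qquad E=\tfrac12\rho^2w^2v+P-J .$$

(b) If $m',v'>0$ and $m'-m>r(v'-v)/2$, then $G(m',v')<G(m,v)$.

*Proof.* (a) Since $E>0$, both $\rho$ and $w$ are positive. We have $\partial_wF=\rho P$ and $\partial_\rho F=wP-J$. Optimality in $w$ gives $P\ge0$, with equality if $w<1$. Hence $wP=P$. Optimality in $\rho$ then gives $P\ge J$, with equality if $\rho<1$. The formula for $E$ follows from the identity $F=\frac12\rho^2w^2v+\rho(wP-J)$.

If $v\le2R$, then $w<1$ would give $J>0=P$, which is impossible. So $w=1$ and $1+\rho=\min\{2,\frac12+(m-R)/v\}$. If $v>2R$, there are two cases. Either $w<1$ and $(1+\rho)w=m/v<2$, or $w=1$ and $J<0\le P$, which forces $\rho=1$ and $m\ge2v$. All cases agree with the definition of $r$.

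(b) If $m>\varphi(v)$, evaluate $F$ at $(m',v')$ with the same $(\rho,w)$. It increases by $\rho w\,[m'-m-r(v'-v)/2]>0$.

If $m\le\varphi(v)$, then $r=\min\{1,\sqrt{2R/v}\}$ attains the infimum defining $\varphi(v)$. So $\varphi(v')\le\varphi(v)+r(v'-v)/2$, which gives $\varphi(v')-m'<G(m,v)$. If the left side is nonnegative, it equals $G(m',v')$. Otherwise $G(m',v')<0\le G(m,v)$. ∎

For fixed $x\in\mathbb R$, let $L^x$ and $\alpha^x$ be the loss and the error after adding $sx$ to the correct logit $z_1$.

**Lemma F.2.** Under Assumption 4.1, let $\|W\|_\sharp$ be bounded and let $(m(W)+x,\,v(W))\to(m,v)\in(0,\infty)^2$. Then

$$s^{-1}\log\alpha^x\to-E(m,v),\qquad s^{-1}\log L^x\to-E(m,v),\qquad L^x/s\to(\varphi(v)-m)_+ .$$

If $m<\varphi(v)$, then also $\alpha^x\to1$.

*Proof.* Include the bias in $z_1$, and let $V=\|Au\|^2$. Given $(g_1,u)$, the other logits are i.i.d. $\mathsf N(0,V)$. We have

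$$\operatorname{Var}z_1=\|A\|_F^2+\operatorname{tr}\big((AD^\top)^2\big)=sv+o(s),\qquad \operatorname{Var}V=2\|A^\top A\|_F^2=o(s).$$

For fixed $\lambda_1,\lambda_2$, the variable $\lambda_1z_1+\lambda_2V$ is a constant plus $Z^\top QZ$, with $Z$ standard Gaussian, $\|Q\|=o(1)$ and $\|Q\|_F^2=O(s)$. Since $-\frac12\log\det(I-2Q)=\operatorname{tr}Q+\|Q\|_F^2+o(s)$,

$$s^{-1}\log\mathbb Ee^{\lambda_1z_1+\lambda_2V}\to\lambda_1m+\tfrac12\lambda_1^2v+\lambda_2v. \tag{6}$$

*Upper bounds.* Fix $\rho,w\in(0,1]$. We have $e^{wX}\le\sum_{k\ge2}e^{w(z_k-z_1)}$. Conditional Jensen and (6) give

$$\mathbb Ee^{\rho wX}\le c^\rho\,\mathbb Ee^{\rho w^2V/2-\rho wz_1}=e^{-sF(\rho,w)+o(s)} .$$

Using $(1+e^X)^{\rho w}\le1+e^{\rho wX}$ and Jensen again,

$$L^x\le(\rho w)^{-1}\log\big(1+e^{-sF(\rho,w)+o(s)}\big).$$

Maximizing $F$ gives $\limsup s^{-1}\log L^x\le-E$. Letting $\rho\downarrow0$ and optimizing $w$ gives $\limsup L^x/s\le(\varphi(v)-m)_+$.

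*Lower bound for $m>\varphi(v)$.* Take $\rho,w,P,J$ from Lemma F.1 and a small $\iota>0$. By (6) and Lemma C.3, the event

$$|z_1/s-(m-\rho wv)|<\iota,\qquad |V/s-v|<\iota$$

has probability at least $e^{-s\rho^2w^2v/2-o(s)}$. On it, the number $\mathcal N$ of indices $k\ge2$ with $z_k\ge swv$ is conditionally binomial, with mean at least $e^{s(J-O(\iota))}$.

A binomial variable with mean $\lambda\ge1$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$. One with mean $\lambda<1$ is positive with probability at least $\lambda/2$. So $\mathcal N\ge e^{s(J_+-O(\iota))}$ with conditional probability at least $e^{-s((-J)_++O(\iota))}$. In that case $X\ge-s(P-J_++O(\iota))$.

Since $\sigma(X)\ge\frac12\min\{1,e^X\}$, letting $\iota\to0$ gives

$$\liminf s^{-1}\log\alpha^x\ge-\big(\tfrac12\rho^2w^2v+(-J)_++P-J_+\big)=-E .$$

As $\alpha^x\le L^x$, both logarithmic limits follow.

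*Lower bounds for $m\le\varphi(v)$.* The error $\alpha^x$ decreases in $x$. Raise $x$ until $m$ is slightly above $\varphi(v)$, and use the continuity of $E$. This gives $s^{-1}\log\alpha^x\to0$.

If $m<\varphi(v)$, then $R>0$. Choose any $w\in(0,1]$ with $J=R-w^2v/2>0$. By Chebyshev's inequality, $(z_1/s,V/s)\to(m,v)$ in probability, and $\mathcal N\ge e^{s(J-\iota)}$ with probability tending to one. So $X\ge s(wv+J-m-O(\iota))$ with probability tending to one. The supremum of $wv+J$ over these $w$ is $\varphi(v)$. This proves the remaining claims. ∎

**Lemma F.3.** Under the hypotheses of Lemma F.2 with $x=0$, we have $\beta/\alpha\to r(m,v)$.

*Proof.* Let $h(x,\xi)=L^x(\xi W)$, which is convex in $(x,\xi)$. At $(0,1)$ we have $\partial_xh=-s\alpha$. By Theorem 4.2,

$$\partial_\xi h=\langle\nabla_AL,A\rangle_F=s\alpha\big(-m+v\beta/\alpha+o(1)\big),$$

because $|\langle\mathcal E,A\rangle_F|\le d\|\mathcal E\|\|A\|=O(\alpha d\|D\|^3)=o(\alpha s)$.

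Fix $\xi$ near $1$ and $\iota>0$. Choose $x$ so that $\xi m+x=m+rv(\xi^2-1)/2+\iota$. Lemma F.1(b) gives $G(\xi m+x,\xi^2v)<G(m,v)$. By Lemma F.2, $h(x,\xi)<h(0,1)$ for large $d$. Here we compare the losses divided by $s$ if $G(m,v)>0$, and their logarithms otherwise.

Convexity now gives $x\,\partial_xh+(\xi-1)\,\partial_\xi h<0$ at $(0,1)$. That is,

$$(\xi-1)\,v\,\beta/\alpha\le rv(\xi^2-1)/2+\iota+o(1).$$

Let $d\to\infty$, then $\iota\to0$, and then $\xi\to1$ from each side. ∎

**Lemma F.4.** For $s\ge1$ and every $W$, we have $\alpha\ge\frac38e^{-6s\|W\|_*}$. Under Assumption 4.1, if $R>0$ and $\|W\|_*\to0$, then $\alpha\to1$.

*Proof.* The variable $z_1-z_2$ has mean $sm$ and variance at most $3sv$, so its $L^2$ norm is at most $3s\|W\|_*$. The first claim follows from Chebyshev's inequality and $X\ge z_2-z_1$.

For the second, $z_1=o(s)$ in probability. With probability tending to one, at least $c/4$ of the other logits are nonnegative. Then $X\ge\log(c/4)-z_1\to\infty$. ∎

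These lemmas hold along arbitrary sequences. So for bounded $\|W\|_\sharp$, the limits in Lemmas F.2 and F.3 are uniform over compact sets of $(m,v)$ in their stated ranges.

## G The limiting path

**Lemma G.1.** Equation (2) has a unique solution on $[0,\infty)$, with the following properties.

(a) For $0<\theta<\theta_0$, we have $a_\theta(\kappa)=1-e^{-\theta\kappa}$ and $m_\theta<\varphi(v_\theta)$. If $R=0$, then $a_\theta(\kappa)=\frac12(1-e^{-2\theta\kappa})$ and $E_\theta=\frac14(1-\int e^{-4\theta\kappa}d\nu)$.

(b) For every finite $\Theta$, we have $\sup_{0<\theta\le\Theta}m_\theta^2/v_\theta<1$.

(c) If $R<1/2$, then $E_\theta$ increases strictly from $0$ to $E^*(R)$ on $[\theta_0,\infty)$, and $m_\theta^2/v_\theta\to1$ as $\theta\to\infty$.

*Proof.* For any measurable $\bar r(\theta)\in[0,2]$, the solution of $\partial_\theta\bar a=\kappa(1-\bar r\bar a)$ with $\bar a_0=0$ satisfies

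$$\bar a_\theta(\kappa)=\int_0^\theta\kappa\,e^{-\kappa\int_{\theta'}^\theta\bar r}\,d\theta'\in\big[\chi^{-2}e^{-2\Theta}\theta,\ \theta\big]\qquad(\theta\le\Theta). \tag{7}$$

Its two moments therefore lie in

$$\Omega_\Theta=\{(m,v):0<m\le\Theta,\ m^2\le v\le\chi^4e^{4\Theta}m^2\}.$$

The function $r$ is locally Lipschitz on $(0,\infty)^2$. On the part of $\Omega_\Theta$ near the origin it is constant, equal to $1$ if $R>0$ and to $2$ if $R=0$. So it is Lipschitz on $\Omega_\Theta$, which gives uniqueness. Existence follows by solving with this constant for small $\theta$, and continuing by Picard's theorem and (7).

(a) The function $a_\theta=1-e^{-\theta\kappa}$ has $v<m$ and $m-v/2=\frac12(1-\int e^{-2\theta\kappa}d\nu)$. For $\theta<\theta_0$ the last quantity is below $R$. Thus $v<2R$, $m<\varphi(v)$ and $r=1$, so this function solves (2).

For $R=0$, the proposed function has $m>2v$. Hence $r=2$ and $E=m-v$, which gives the stated formulas.

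*Monotonicity.* Suppose $0<R<1/2$. At $\theta_0$ we still have $v<2R$, and $m-\varphi(v)$ has derivative $\int\kappa(1-a)^2d\nu>0$. So $E_\theta>0$ just after $\theta_0$. This also holds for $R=0$, by (a). Where $E_\theta>0$, hold a maximizer $(\rho,w)$ fixed and use Lemma F.1(a). The function $E_\theta$ is locally Lipschitz, and almost everywhere

$$E_\theta'\ge\rho w\big(m_\theta'-\tfrac r2v_\theta'\big)=\rho w\int\kappa(1-ra_\theta)^2d\nu. \tag{8}$$

Hence $E_\theta>0$ for all $\theta>\theta_0$.

(b) We first note that $rm_\theta\le1$ at all times. Up to $\theta_0$ this follows from (a). Afterwards $m-rv=P\ge0$, so $rm\le m^2/v\le1$.

Let $\kappa_-=\min\operatorname{supp}\nu$ and $f_\theta(\kappa)=a_\theta(\kappa)-a_\theta(\kappa_-)$. For $\kappa\ge\kappa_-$,

$$\partial_\theta f_\theta=-r\kappa f_\theta+(\kappa-\kappa_-)\big(1-ra_\theta(\kappa_-)\big)\ge-r\kappa f_\theta+(\kappa-\kappa_-)\,r\int f_\theta\,d\nu .$$

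For small $\theta>0$, part (a) gives $f_\theta(\kappa)>0$ for every $\kappa>\kappa_-$. Suppose $\int f_\theta\,d\nu$ first vanishes at some $\theta_1>0$. Until then $\partial_\theta f_\theta\ge-r\kappa f_\theta$, so $f_{\theta_1}(\kappa)>0$ for every $\kappa>\kappa_-$. This is a contradiction, because $\nu$ is not a point mass.

Thus $m_\theta>a_\theta(\kappa_-)$ for all $\theta>0$. By continuity in $\kappa$, the function $a_\theta$ is not $\nu$-almost everywhere constant, so $m_\theta^2<v_\theta$. As $\theta\downarrow0$, the ratio $m_\theta^2/v_\theta$ tends to $(\int\kappa\,d\nu)^2/\int\kappa^2d\nu<1$. This proves (b).

(c) Strict increase follows from (8) and (b). Let $e(\rho)=\frac{\rho}{2(1+\rho)}-\rho R$. Maximizing $F$ over all real $w$ gives, at the maximizing $\rho$,

$$E_\theta\le e(\rho)-\Big(1-\frac{m_\theta^2}{v_\theta}\Big)\frac{\rho}{2(1+\rho)}\le E^*(R)-\Big(1-\frac{m_\theta^2}{v_\theta}\Big)E_\theta. \tag{9}$$

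So $E_\theta$ is bounded. Also $\rho w\ge E_\theta/m_\theta\ge E_\theta/\theta$. Since $\int^\infty d\theta/\theta$ diverges, (8) forces $\int(1-ra_\theta)^2d\nu\to0$ along some sequence $\theta\to\infty$. Along it, $rm\to1$ and $r^2v\to1$.

Pass to a subsequence with $\rho\to\bar\rho$. Substituting $w=r/(1+\rho)$ gives $E_\theta\to e(\bar\rho)$ and $\partial_\rho F\to e'(\bar\rho)$. Hence $e'(\bar\rho)\ge0$, with equality if $\bar\rho<1$. As $e$ is concave, $e(\bar\rho)=E^*(R)$. By monotonicity $E_\theta\to E^*(R)$, and (9) gives $m_\theta^2/v_\theta\to1$. ∎

## H Training with a growing number of classes

**Proof of Theorem 4.3.** Write $\alpha_j=\alpha(W^j)$, $r_j=\beta(W^j)/\alpha_j\in[0,2]$ and $\theta_t=\eta\sum_{j<t}\alpha_j$. Fix $\Theta$. Stop the process when $\theta_t>\Theta$ or $\|W^t\|_\sharp>2e^{2\Theta+2}$. By Lemma F.4, this happens after finitely many steps. Until then, Theorem 4.2 gives

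$$W^t=\sum_{j<t}\eta\alpha_j\big[K(W^\circ-r_jW^j)+\epsilon_j\big]+\Xi_t,\qquad \max_j\|\epsilon_j\|_\sharp=O(\|D\|)=o(1), \tag{10}$$

where $\Xi_t$ is the martingale of sampling errors.

*Step 1: sampling errors.* The gradient in $A$ on one prompt has squared Frobenius norm at most $2\sum_k\omega_k\|g_k\|^2\|u\|^2$. This is at most $64d^2\omega_1$ when all $\|g_k\|^2$ and $\|u\|^2$ are at most $4d$. The complementary event has probability at most $(c+1)e^{-d/2}$. By Cauchy–Schwarz its contribution is $o(\alpha_j)$, since $c=e^{O(s)}$, $\alpha_j\ge e^{-O(s)}$ and $s=o(d)$. So the second moment is $O(d^2\alpha_j)$.

In the coordinates $A$, the stopped martingale thus has total variance $O(\eta d^2/B)$. By Doob's inequality and $\|D\|^2\ge s/d$,

$$\sup_t\|\Xi_t\|_\sharp=O_{\mathbb P}\Big(\sqrt{\eta d^3/(sB)}\Big)=o_{\mathbb P}(1/s).$$

From now on we work on an event of probability tending to one on which this supremum is $o(1/s)$. Grönwall's inequality applied to (10) gives $1+\|W^t\|_\sharp\le2e^{2\theta_t}$. So the process stops only because $\theta_t$ exceeds $\Theta$.

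*Step 2: the path.* Let $\bar r(\theta)=r_j$ on $[\theta_j,\theta_{j+1})$, and let $\bar a$ be given by (7). Equation (10) is a perturbed Euler scheme for $\bar a_\theta(K)W^\circ$, with steps at most $\eta$. Grönwall's inequality gives, uniformly for $\theta_t\le\Theta$,

$$\|W^t-\bar a_{\theta_t}(K)W^\circ\|_*\le o(1)\,(\theta_t+1/s).$$

The functions $\bar a_\theta$ are uniformly Lipschitz in $\kappa$, and $\nu_d\to\nu$. So $(m(W^t),v(W^t))$ is within $o(1)$ of the moments $(\bar m,\bar v)$ of $\bar a_{\theta_t}$ under $\nu$.

For $\theta\in[\delta,\Theta]$ with $\delta>0$, these moments lie in a fixed compact subset of $(0,\infty)^2$. By Lemma F.3, $\bar r-r(\bar m,\bar v)\to0$ uniformly there. Both terms lie in $[0,2]$, so $\int_0^\Theta|\bar r-r(\bar m,\bar v)|\,d\theta\to0$.

Since $r$ is Lipschitz on $\Omega_\Theta$ and $\bar a_\theta\le\theta$,

$$\|\bar a_\theta-a_\theta\|_\infty\le o(1)\,\theta+C_\Theta\int_0^\theta\|\bar a_{\theta'}-a_{\theta'}\|_\infty\,d\theta' .$$

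One more application of Grönwall's inequality yields

$$\|W^t-a_{\theta_t}(K)W^\circ\|_*\le o(1)\,(\theta_t+1/s)\qquad\text{uniformly for }\theta_t\le\Theta. \tag{11}$$

*Step 3: the clock.* Let $t(\theta)$ be the first $t$ with $\theta_t\ge\theta$. Then

$$\eta\,t(\theta)=\sum_{j<t(\theta)}\frac{\theta_{j+1}-\theta_j}{\alpha_j}.$$

By (11) and Lemmas F.2 and F.4, $s^{-1}\log\alpha_j=-E_{\theta_j}+o(1)$ uniformly, with $E_0=0$. For fixed $\theta<\theta_0$, the same lemmas and Lemma G.1(a) give $\alpha_j\to1$ uniformly over $\theta_j\le\theta$. Since $E_\theta$ is continuous and nondecreasing,

$$\eta\,t(\theta)\to\theta\quad(\theta<\theta_0),\qquad s^{-1}\log\big(\eta\,t(\theta)\big)\to E_\theta\quad(\theta>\theta_0). \tag{12}$$

We also have $\theta_t>1/s$ whenever $\eta t\ge1$, for large $d$. Otherwise (11) and Lemma F.4 would bound every earlier $\alpha_j$ below by a positive constant. Then $\theta_t$ would be at least that constant, a contradiction.

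*Step 4: conclusions.* By (12) and Lemma G.1(c), the clock $\theta_t$ tends to $\theta$ in part 1, to $\theta_0$ in part 2, and to the solution of $E_\theta=\tau$ in part 3. The formulas for $W^t$ follow from (11) and Lemma G.1(a). The loss in part 3 follows from Lemma F.2. In part 2,

$$\|W^t-W^\circ\|_*^2\to\int e^{-2\theta_0\kappa}d\nu=1-2R .$$

If $R=0$ in part 2, then $1/s<\theta_t\to0$. So (11) gives $W^t=\theta_t\big(K(W^\circ)+o(1)\big)$, and $K(W^\circ)$ is a positive multiple of $\Sigma$.

For part 4 with $R\ge1/2$, apply part 1 at $\theta=1+\chi^2\log(1/\varepsilon)$. There $\|e^{-\theta K}W^\circ\|_*\le e^{-\theta/\chi^2}<\varepsilon$.

Now let $R<1/2$. By Lemma G.1(c), some finite $\theta>\theta_0$ has $1-m_\theta^2/v_\theta<\varepsilon^2$. Since $0<E_\theta<E^*(R)$, equation (12) gives the upper bound.

Given $\tau<E^*(R)$, choose $\Theta>\theta_0$ with $E_\Theta>\tau$. Every $t$ with $1\le\eta t\le e^{s\tau}$ then has $1/s<\theta_t\le\Theta$. On this range, (7) shows that the error in (11) is $o(1)$ relative to $\|a_{\theta_t}(K)W^\circ\|_*$. Lemma G.1(b) therefore bounds $\sin\angle(W^t,W^\circ)$ below by a positive constant. This proves the lower bound. ∎

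## I In-context inference

**Proof of Theorem 4.6.** The long-prompt condition and $s=o(d)$ give $S=\Sigma+o(\|\Sigma\|)$, $\Gamma=\Lambda+o(\|\Lambda\|)$ and $\operatorname{tr}(\Lambda^{-1}\Sigma)\sim s$.

Condition on $W=W^t$. By symmetry, let the query have class 1, and put $\mu=\mu_1-\mu_2$. The log-odds of the model and of the Bayes rule are

$$\mu^\top Wq\qquad\text{and}\qquad \mu^\top\Lambda^{-1}\Big(q-\frac{\mu_1+\mu_2}2\Big).$$

Given the means, this pair is Gaussian with mean and covariance

$$\binom{\mu^\top W\mu_1}{\frac12\mu^\top\Lambda^{-1}\mu},\qquad \begin{pmatrix}\mu^\top W\Lambda W^\top\mu&\mu^\top W\mu\\ \mu^\top W\mu&\mu^\top\Lambda^{-1}\mu\end{pmatrix}.$$

By Appendix H, $\|W\|_\sharp$ is bounded with probability tending to one. Each entry above is then a Gaussian quadratic form with variance $O(1/d)$, and its expectation converges to the corresponding parameter of $(Z,Z^*)$. So the pair converges in law to $(Z,Z^*)$, which gives all three limits. Finally, $\operatorname{Var}(Z-Z^*)=2\zeta(1-2m+v)$, which is positive by Lemma G.1(b). ∎
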